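# SEED REPLAY ON FIXED-RANK MANIFOLDS: A SHARP THRESHOLD BETWEEN SYNCHRONIZATION AND CHAOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zeroth-order (ZO) run can be stored as a log of random seeds and scalars and rebuilt without the data. In Euclidean space, this replay is a sum. For Zeroth-order Riemannian Gradient Descent (ZO-RGD) on fixed-rank matrices, each seed is interpreted in the current tangent space, so replay is a nonlinear random dynamical system. We ask whether the log still determines the update. We answer this for wide $m\times n$ blocks of rank $r$ in the noise-driven regime, where each scalar is independent of the direction it multiplies. The update grows like $t^{1/2}$, and an infinitesimal replay error grows like $t^{1/2+(\Lambda+o(1))/(m+n)}$, where $\Lambda$ is the growth rate of an explicit $r\times r$ diffusion. If $\Lambda<0$, replays from any two initializations almost surely synchronize in relative distance. If $\Lambda>0$, replay is chaotic. The sign changes at one critical aspect ratio at most. For square blocks with raw tangent noise, exactly ranks one and two synchronize. The normalization used by ZO-RGD moves rank two into the chaotic phase.

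## 1 INTRODUCTION

Forward-only fine-tuning needs little storage as well as little memory. A MeZO run is described by its seeds and one scalar per step (Malladi et al., 2023), and federated methods exchange such descriptions in place of weights (Qin et al., 2024). Replay is well behaved there because the steps do not depend on the point to which they are added. An initial error keeps its size while the update grows.

Wang et al. (2026) introduced ZO-RGD, which keeps each additive update on a fixed-rank manifold. It starts from a tiny random rank-$r$ matrix. Each step regenerates an ambient Gaussian matrix from a seed, projects it onto the tangent space, normalizes it, and retracts by truncated SVD. The same seed therefore gives different steps at different points. This raises a question: *if one log is replayed from two initial matrices, do the resulting updates agree?*

Curvature bounds do not decide this. When the singular values have order $\sqrt t$, multiplying one-step Lipschitz constants only bounds the amplification by $e^{O(\sqrt t)}$. We find that the growth of errors and the growth of the update cancel to leading order in the width, and we compute the next order. Our contributions are:

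1. We determine the growth exponent of replay errors for the discrete algorithm, including its term of order $1/(m+n)$. No regularity of the trajectory is assumed.
2. We prove that the sign of this term separates global almost sure synchronization from chaos.
3. We prove that each rank has a unique threshold, determine its order in $r$, and give the exponent in closed form for ranks one and two.

## 2 RELATED WORK

**Low-rank optimization and its sensitivity.** Wang et al. (2026) analyze the estimator and the stationarity of a single ZO-RGD trajectory. Breiding & Vannieuwenhoven (2021) study the conditioning of one low-rank approximation, and Koch & Lubich (2007) bound errors of tangent-projected evolutions through curvature. We study two trajectories driven by the same noise over an infinite horizon.

**Synchronization by noise.** Projecting ambient white noise onto a submanifold gives a gradient Brownian flow. Carverhill et al. (1986) and Baxendale (1986) studied such flows on compact manifolds, and these are the closest predecessors. Engel & Shalova (2026) treat a related flow on the sphere. Exponents that change sign with dimension are known for isotropic flows (Le Jan, 1985). Our manifold is noncompact and anisotropic, and its closure is singular. It is also minimal (Bordemann et al., 2021), so the mean curvature that contracts volume on a sphere is absent. We know of no earlier computation of the exponent in this setting.

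**Tools.** We use perturbed test functions (Papanicolaou et al., 1977) and the principle that local stability and accessibility imply synchronization (Baxendale, 1991; Flandoli et al., 2017). Our limiting diffusion is a matrix analogue of the model of Bouchaud & Mézard (2000). It differs from the matrix Kesten and Dufresne diffusions (Gautié et al., 2021; Rider & Valkó, 2016) in having a source proportional to its own trace.

## 3 PRELIMINARIES

Let $\mathcal M_r$ be the manifold of $m\times n$ matrices of rank $r$. Norms are Frobenius norms. Write
$$p=m-r,\qquad q=n-r,\qquad N=p+q,\qquad d=\dim\mathcal M_r=r(N+r).$$
Let $X=USV^\top$, where $U,V$ have orthonormal columns and $S$ is invertible. With $\Pi_U=I-UU^\top$, the projector onto the tangent space $T_X$ is $P_XZ=Z-\Pi_UZ\Pi_V$. The rank-$r$ truncated SVD is denoted by $\mathcal H_r$.

We consider two ways of turning a standard Gaussian matrix $Z$ into a direction:
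$$Y(X,Z)=\sqrt d\,\frac{P_XZ}{\|P_XZ\|}\quad\text{(normalized)},\qquad Y(X,Z)=P_XZ\quad\text{(raw)}.$$
Both are centered with identity covariance on $T_X$. One block of ZO-RGD follows the normalized version of
$$X_{t+1}=\mathcal H_r\big(X_t+a_tY(X_t,Z_t)\big).\tag{1}$$
Here $a_t$ is the finite-difference scalar multiplied by $-\eta\sqrt{mn/d}$, and $\eta$ is the learning rate.

## 4 PROBLEM FORMULATION

### 4.1 Seed replay

The *log* is the sequence $(a_t,Z_t)$. A *replay* runs (1) with this log from a chosen starting point. For two replays, set
$$\Delta_t=\|X_t'-X_t\|/\|X_t\|.$$
For $E_0\in T_{X_0}$, let $E_t$ be the derivative of $X_t$ with respect to $X_0$ in direction $E_0$, with the log held fixed.

**Assumption 1 (noise-driven log).** For some filtration, $(a_t,Z_t)$ is $\mathcal F_{t+1}$-measurable, and $Z_t$ is standard Gaussian and independent of $(\mathcal F_t,a_t)$. There are constants with $|a_t|\le a_+$ and $\mathbb E[a_t^2\mid\mathcal F_t]\ge a_-^2>0$.

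This holds exactly for ZO-RGD and its smoothed variant ZO-RGD-S on the loss $\langle\xi,X\rangle$, with $\xi$ uniform on a sphere. Indeed, the direction has fixed norm, so its inner product with a fresh $\xi$ is independent of it. The assumption excludes a persistent gradient signal and isolates the effect of the geometry on replay.

### 4.2 The limiting exponent

Let $B_s$ be an $r\times r$ matrix of independent Brownian motions. For $k>0$, consider the linear Itô equation
$$dW=\sqrt2\,(dB\,W+W\,dB^\top)+2\big[(1+k)(\operatorname{tr}W)I-(r-1)W\big]ds,\qquad W_0=I,\tag{2}$$
and define $\Lambda_r(k)=\lim_{s\to\infty}(2s)^{-1}\log\operatorname{tr}W_s$.

We fix $r$ and let $m,n\to\infty$ with $m/(m+n)\to\theta_*\in(0,1)$. The relevant parameter is
$$k=\theta_*(1-\theta_*)(1+r^{-2})\quad\text{(normalized)},\qquad k=\theta_*(1-\theta_*)\quad\text{(raw)}.\tag{3}$$
We write $\Lambda=\Lambda_r(k)$. Limits in $t$ are taken with $m,n$ fixed.

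## 5 THEORETICAL RESULTS

Proposition 1 locates the sign change of $\Lambda$. Theorem 1 identifies $\Lambda$ in the growth of replay errors, and Theorem 2 treats finite perturbations. The proposition is proved in Appendix A, and the theorems in Appendices B and C.

**Proposition 1 (Threshold).** *The limit $\Lambda_r(k)$ exists almost surely, is deterministic, and is strictly increasing in $k$. It is negative for $k<k_r$ and positive for $k>k_r$, where*
$$\frac cr\le k_r\le\frac1{2r-1}$$
*for an absolute constant $c>0$. Moreover,*
$$\Lambda_1(k)=k-1,\qquad \Lambda_2(k)=\Big(\int_1^\infty e^{-k(v^2-1)}\,dv\Big)^{-1}-1.\tag{4}$$

**Theorem 1 (Growth of replay errors).** *Let $\delta>0$. For all sufficiently large $m,n$, every log satisfying Assumption 1, every $X_0\in\mathcal M_r$, and every nonzero $E_0\in T_{X_0}$, almost surely $\|X_t\|=t^{1/2+o(1)}$ and*
$$\limsup_{t\to\infty}\left|(m+n)\Big(\frac{\log\|E_t\|}{\log t}-\frac12\Big)-\Lambda\right|\le\delta.$$

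We call replay *chaotic* when the relative error $\|E_t\|/\|X_t\|$ grows like a positive power of $t$. By Theorem 1, this happens in wide blocks whenever $k>k_r$.

**Theorem 2 (Synchronization threshold).** *Let $\delta>0$. For all sufficiently large $m,n$, every log satisfying Assumption 1, and all distinct $X_0,X_0'\in\mathcal M_r$, the following hold almost surely.*

*(i) If $k<k_r$, then $\Delta_t\to0$ and*
$$\limsup_{t\to\infty}\left|(m+n)\frac{\log\Delta_t}{\log t}-\Lambda\right|\le\delta.$$

*(ii) If $k>k_r$, then $\Delta_t>1/\log t$ for infinitely many $t$, however close the starting points are.*

For comparison, the relative distance of two Euclidean replays in high dimension decays like $t^{-1/2+o(1)}$.

## 6 CONSEQUENCES FOR LLM BLOCKS

Evaluating the integral in (4) gives
$$k_2\approx0.2826,\qquad \Lambda_2(1/4)\approx-0.084,\qquad \Lambda_2(5/16)\approx0.075.$$
Table 1 follows from these values, (3), and the upper bound on $k_r$.

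Table 1: Phases of wide blocks with aspect ratio $\mathsf a=\max(m,n)/\min(m,n)$.

| Rank | Raw direction | Normalized direction (ZO-RGD) |
|---|---|---|
| 1 | synchronizes for all $\mathsf a$ | synchronizes for all $\mathsf a$ |
| 2 | synchronizes for all $\mathsf a$ | chaotic below $\mathsf a\approx1.90$, synchronizes above |
| 3 | chaotic for $\mathsf a\le2.5$ | chaotic for $\mathsf a\le3$ |
| $\ge4$ | chaotic for $\mathsf a\le4$ | chaotic for $\mathsf a\le4$ |

**Rank and shape.** Wang et al. (2026) mainly use ranks two and four. At rank two, square attention blocks and $4{:}1$ feed-forward blocks lie in different phases. At rank four, both are chaotic. For large $r$, the critical aspect ratio has order $r$.

**Normalization.** Raw and normalized directions have the same covariance at each point, and their lengths differ by a relative amount of order $d^{-1/2}$. Nevertheless, they put square rank-two blocks in different phases.

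**Time scale.** Away from the threshold, the relative exponent has order $1/(m+n)$. At LLM widths, both the amplification of an error and the forgetting of an initialization are therefore asymptotically very slow. This suggests storing the random initial factors with the log, even though their product is tiny.

## 7 CONCLUSION

In wide noise-driven blocks, replay errors of ZO-RGD grow at almost the same rate as the update. A single parameter combining rank, shape, and normalization decides which grows faster, and hence whether replays synchronize. Our results do not cover the critical case $k=k_r$ or logs that carry a persistent gradient signal.

## A PROOFS FOR THE LIMITING DIFFUSION

Write $\mathcal L_0$ for the generator of (2).

### A.1 Proof of Proposition 1

**Existence and monotonicity.** Let $dg=\sqrt2\,dB\,g-(r-1)g\,ds$ with $g_0=I$, and put $g_{u,s}=g_sg_u^{-1}$. Variation of constants gives
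$$W_s=g_sW_0g_s^\top+2k\int_0^s(\operatorname{tr}W_u)\,g_{u,s}g_{u,s}^\top\,du.\tag{5}$$
By Picard iteration, $W_0\mapsto W_s$ is linear and preserves the semidefinite order. Since $W_s\preceq(\operatorname{tr}W_s)I$, the log trace is subadditive. Kingman's theorem gives a deterministic limit, almost surely and in $L^1$. By comparison, the limit is the same for every positive definite $W_0$.

Increasing $k$ by $h$ adds the drift $2hW+2h((\operatorname{tr}W)I-W)$, whose second term is positive semidefinite. Hence $\Lambda_r(k+h)\ge\Lambda_r(k)+h$. Define $k_r=\sup\{k:\Lambda_r(k)<0\}$.

**Upper bound.** Let $w_i$ be the eigenvalues of $W$, and put $e_1=\sum w_i$, $e_2=\sum_{i<j}w_iw_j$, and $\varrho=e_2/e_1^2$. Itô's formula gives
$$\mathcal L_0e_1=(2+2rk)e_1,\qquad \mathcal L_0e_2=2k(r-1)e_1^2.$$
The quadratic variation rates are $8\sum w_i^2$ and $8\sum w_i^2(e_1-w_i)^2$. The second is at most $16e_2^2$, since the numbers $w_i(e_1-w_i)$ are at most $e_2$ and sum to $2e_2$. Therefore
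$$\mathcal L_0\tfrac12\log e_1=rk-1+4\varrho,\qquad \mathcal L_0\tfrac14\log e_2\ge\frac{k(r-1)}{2\varrho}-2\quad(r\ge2),\tag{6}$$
with equality for $r=2$.

Both logarithms have martingale parts with bounded quadratic variation rates. Thus the time average of $\varrho$ converges to $\bar\varrho=(\Lambda+1-rk)/4$. For $r=1$, this gives $\Lambda=k-1$. For $r\ge2$, the bound $e_2\le e_1^2$ and Jensen's inequality give $\bar\varrho>0$ and
$$(\Lambda+2)(\Lambda+1-rk)\ge2k(r-1).$$
If $\Lambda\le0$, the left side is at most $2(1-rk)$, so $k\le1/(2r-1)$.

**Lower bound.** For a fixed unit vector $v$, the process $\log\|g_sv\|$ is $\sqrt2$ times a Brownian motion, minus $s$. So $\mathbb E\|g_sv\|^{1/2}=e^{-s/4}$. For a centered Gaussian vector $z$, the inequality $\mathbb E\|z\|^4\le3(\mathbb E\|z\|^2)^2$ and Hölder's inequality make $\mathbb E\|z\|^{1/2}$ comparable to $(\mathbb E\|z\|^2)^{1/4}$. Averaging over a Gaussian vector with covariance $\Gamma\succeq0$ therefore gives
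$$\mathbb E(\operatorname{tr}g_s\Gamma g_s^\top)^{1/4}\le Ce^{-s/4}(\operatorname{tr}\Gamma)^{1/4},$$
with $C$ absolute.

At integer times, (5) reads $W_i=g_ig_i^\top+\sum_{j=1}^ig_{j,i}\Gamma_jg_{j,i}^\top$. Here $\Gamma_j\succeq0$ is independent of $g_{j,i}$, and $\mathbb E[\operatorname{tr}\Gamma_j\mid W_{j-1}]=e^2(e^{2rk}-1)\operatorname{tr}W_{j-1}$. For $rk\le1$, the numbers $u_i=\mathbb E(\operatorname{tr}W_i)^{1/4}$ thus satisfy
$$u_i\le Cr^{1/4}e^{-i/4}+C(rk)^{1/4}\sum_{j=1}^ie^{-(i-j)/4}u_{j-1}.$$
If $rk$ is below a small absolute constant, induction gives $u_i=O(e^{-i/8})$, and so $\Lambda<0$.

**Rank two.** Start from distinct positive eigenvalues and put $v=1/(2\sqrt\varrho)>1$. By (6), $\log\varrho$ has drift $2k/\varrho-4-8k-16\varrho$. Its quadratic variation rate is $16(1-4\varrho)$. Hence $v$ has generator
$$2e^{kv^2}\partial_v\big[(v^2-1)e^{-kv^2}\partial_v\big].$$
The scale density $e^{kv^2}/(v^2-1)$ is nonintegrable at both ends of $(1,\infty)$. So $v$ is ergodic, with stationary density proportional to $e^{-kv^2}$. Now (6) gives $\Lambda=2k-1+\mathbb Ev^{-2}$, and integration by parts gives (4). □

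### A.2 A test function

**Lemma 1 (approximate corrector).** *For each $\delta>0$, there is a conjugation-invariant $\phi$ on $\{\rho\succeq0:\operatorname{tr}\rho=1\}$, with bounded derivatives of all orders, such that $\Phi(W)=\frac12\log\operatorname{tr}W+\phi(W/\operatorname{tr}W)$ satisfies $|\mathcal L_0\Phi-\Lambda|\le\delta$.*

*Proof.* By (5), $\operatorname{tr}W_s=\langle K_s,W_0\rangle$ for a random $K_s\succeq g_s^\top g_s$. The matrices $K_s$ and $K_s^{-1}$ have all moments, locally uniformly in $s$. Thus
$$\Phi(W)=\frac1{2\tau}\int_0^\tau\mathbb E\log\langle K_s,W\rangle\,ds$$
has the required form, and $\mathcal L_0\Phi(\rho)=(2\tau)^{-1}\mathbb E\log\langle K_\tau,\rho\rangle$.

This converges to $\Lambda$ uniformly in $\rho$ as $\tau\to\infty$. For the upper bound, use $\rho\preceq I$. For the lower bound, (5) gives
$$W_1\succeq2k\Big(\int_0^1\sigma_{\min}(g_u)^2\sigma_{\min}(g_{u,1})^2du\Big)I.$$
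The coefficient does not depend on $\rho$ and has an integrable logarithm. □

## B AVERAGING IN WIDE BLOCKS

### B.1 The generator in a moving frame

Put $\sigma^2=\|X\|^2/r$ and $\chi=\sigma^2\|S^{-1}\|^2/r\ge1$. A function $\Psi(X,E)$, defined for $0\ne E\in T_X$, is extended locally as $\Psi(\mathcal H_rX,P_{\mathcal H_rX}E)$. With $\dot Y=\mathrm D_XY[E]$, define
$$\mathcal L\Psi=\tfrac12\sigma^2\,\mathbb E\,\mathrm D^2\Psi\big[(Y,\dot Y),(Y,\dot Y)\big].$$

The letter $J$ denotes exponents that may increase from line to line but never depend on $m,n,\delta$. A smooth function is *tame* if it is invariant under separate positive rescalings of $X$ and $E$, and its derivatives of orders $0$ to $3$ are $O(\chi^J)$ at $\sigma=\|E\|=1$. The constant in this bound may depend on $m,n$.

Complete $U,V$ to orthonormal bases. Write $P=P_X$ and $\dot P=\mathrm DP_X[E]$. In these bases,
$$E=\begin{pmatrix}A&S\gamma^\top\\ \beta S&0\end{pmatrix},\quad Z=\begin{pmatrix}Z_0&Z_2^\top\\ Z_1&Z_3\end{pmatrix},\quad \dot PZ=\begin{pmatrix}0&\beta^\top Z_3\\ Z_3\gamma&\beta Z_2^\top+Z_1\gamma^\top\end{pmatrix}.\tag{7}$$
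The covariance $\Gamma$ of the tangent matrix $\dot P(I-P)Z$ has trace $w=q\|\beta\|^2+p\|\gamma\|^2$.

In the raw case, $\dot Y=\dot PY+\dot P(I-P)Z$. In the normalized case, with $u=PZ/\|PZ\|$,
$$\dot Y=\dot PY+\frac{\sqrt d}{\|PZ\|}(I-u\otimes u)\dot P(I-P)Z.\tag{8}$$
The last term is centered given $PZ$. Using $\mathbb E\|PZ\|^{-2}=1/(d-2)$ and the fourth moments of $u$, its covariance is
$$\frac d{d-2}\Big[\Big(1-\frac2d\Big)\Gamma+\frac{2\Gamma+wP}{d(d+2)}\Big]=(1+2\varepsilon)\Gamma+\varepsilon wP,\qquad\varepsilon=\frac1{d^2-4}.$$
Set $\varepsilon=0$ in the raw case, and put $\nu=\sqrt{1+2\varepsilon}$. In both cases, $\sigma^{-2}\mathcal L$ is the generator of
$$dX=P\,d\mathbf B,\qquad dE=\dot P\big(P+\nu(I-P)\big)d\mathbf B+\sqrt{\varepsilon w}\,P\,d\mathbf B',$$
for independent ambient Brownian matrices. Denote their blocks, arranged as in (7), by $dB_i$ and $dB_i'$.

Let $L=(SS^\top)^{-1}$, $R=(S^\top S)^{-1}$, and $K=\operatorname{tr}L$. Itô's product rule shows that the following equations preserve orthonormality and give $d(USV^\top)=P\,d\mathbf B$:
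$$\begin{aligned}
dU&=U_\perp dB_1S^{-1}-\tfrac p2UL\,dt,&dU_\perp&=-US^{-\top}dB_1^\top-\tfrac K2U_\perp dt,\\
dV&=V_\perp dB_2S^{-\top}-\tfrac q2VR\,dt,&dV_\perp&=-VS^{-1}dB_2^\top-\tfrac K2V_\perp dt,\\
dS&=dB_0+\tfrac N2S^{-\top}dt.
\end{aligned}$$
In particular, $dS^{-1}=-S^{-1}dB_0S^{-1}-\frac{N-2}2RS^{-1}dt$. Put $\hat A=S^{-1}AS^{-1}$. Applying the product rule to $A=U^\top EV$, $\beta=U_\perp^\top EVS^{-1}$, and $\gamma=V_\perp^\top E^\top US^{-\top}$ gives
$$\begin{aligned}
dA={}&S^{-\top}dB_1^\top\beta S+S\gamma^\top dB_2S^{-\top}+\sqrt{\varepsilon w}\,dB_0'-\tfrac12(pLA+qAR)dt,\\
d\beta={}&-dB_1\hat A+(\nu\,dB_3\gamma-\beta\,dB_0+\sqrt{\varepsilon w}\,dB_1')S^{-1}-\tfrac12\beta(KI+(p-2)L)dt,\\
d\gamma={}&-dB_2\hat A^\top+(\nu\,dB_3^\top\beta-\gamma\,dB_0^\top+\sqrt{\varepsilon w}\,dB_2')S^{-\top}-\tfrac12\gamma(KI+(q-2)R)dt.
\end{aligned}\tag{9}$$
Write $\{F,G\}=FG+GF$ and $[F,G]=FG-GF$. The Gram matrices $x=\beta^\top\beta$ and $y=\gamma^\top\gamma$ have respective drifts
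$$\begin{aligned}
&p\big(\hat A^\top\hat A+\nu^2S^{-\top}yS^{-1}-\tfrac12\{x,L\}+\varepsilon wL\big)+(\operatorname{tr}x)L-Kx+\{x,L\},\\
&q\big(\hat A\hat A^\top+\nu^2S^{-1}xS^{-\top}-\tfrac12\{y,R\}+\varepsilon wR\big)+(\operatorname{tr}y)R-Ky+\{y,R\}.
\end{aligned}\tag{10}$$
The covariances also depend only on $(S,A,x,y)$. These four $r\times r$ matrices therefore form a closed system.

### B.2 The averaging estimate

**Proposition 2 (Uniform drift bound).** *For each $\delta>0$ and all sufficiently large $m,n$, there are tame functions $\varphi_\pm$ such that, everywhere,*
$$\pm\big(\mathcal L\log(\|E\|/\sigma)-\Lambda\big)+\mathcal L\varphi_\pm\le\delta.$$

*Proof.* Constants in this proof do not depend on $m,n$. Set $\theta=p/N$, $\theta'=q/N$, and $\kappa=\theta\theta'$. Let $O$ be the orthogonal polar factor of $S$, and put
$$H=\sigma(SS^\top)^{-1/2}-I,\qquad\alpha=AO^\top/\sigma,\qquad\bar y=OyO^\top,\qquad z=x-\bar y,$$
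$$W=\theta'x+\theta\bar y+\tfrac\kappa2(\alpha^\top\alpha+\alpha\alpha^\top),\qquad\rho=W/\operatorname{tr}W.$$
We show that $H,\alpha,z$ are small on average and that $W$ is governed by (2).

Take $\Phi$ from Lemma 1. Let $\mathcal V$ be the linear span of
$$(\chi-1)^j\ \ (j\le J),\qquad\frac{\|\alpha\|^2}{\operatorname{tr}W},\qquad\frac{\|z\|^2}{(\operatorname{tr}W)^2},\qquad Q=\langle\nabla\Phi(\rho),[H,[H,\rho]]\rangle.$$
These functions and $\Phi(W)-\log(\|E\|/\sigma)$ do not depend on the choice of bases. They are tame, since they involve a fixed number of products, inverses, and polar factors, and $\operatorname{tr}W\ge c\|E\|^2/\sigma^2$.

Define the upper mean $\mathsf M[f]=\inf_{\varphi\in\mathcal V}\sup(f+\mathcal L\varphi)$, which is monotone and sublinear. Call $f$ *negligible* if $\mathsf M[|f|]\le o(1)$ as $N\to\infty$. Since $\delta$ is arbitrary, it suffices to prove that
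$$\mathcal L\big(\Phi(W)-\tfrac\kappa2Q\big)-\mathcal L_0\Phi(\rho)\quad\text{is negligible}.\tag{11}$$
By invariance, we evaluate all expressions at $\sigma=\operatorname{tr}W=1$ with $S$ positive diagonal. Then $x,y,\alpha$ are bounded and $S^{-1}=I+H$.

*Step 1: the fast drift.* By (9) and (10), $\mathcal L=N\mathcal A+\mathcal B$, where $\mathcal A$ is the vector field
$$\mathcal AS=\tfrac12S^{-\top},\qquad\mathcal AA=-\tfrac12(\theta LA+\theta'AR),$$
$$\mathcal Ax=\theta\big(\hat A^\top\hat A+S^{-\top}yS^{-1}-\tfrac12\{x,L\}\big),\qquad\mathcal Ay=\theta'\big(\hat A\hat A^\top+S^{-1}xS^{-\top}-\tfrac12\{y,R\}\big).$$
The coefficients of $\mathcal B$ are polynomials in $S^{\pm1},A,x,y$ that stay bounded as $N\to\infty$, because $\varepsilon N^2$ is bounded. We have $\mathcal AO=0$ and $\mathcal A\sigma=\frac12$. Suppressing factors $\chi^J$ in the error terms, substitution gives
$$\mathcal AH=-H+O(\|H\|^2),\quad\mathcal A\alpha=-\alpha+O(\|H\|\|\alpha\|),\quad\mathcal Az=-z+O(\|H\|+\|\alpha\|^2),$$
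$$\mathcal AW=-\tfrac\kappa2[H,[H,x+\bar y]]+O(\|H\|\|\alpha\|^2).\tag{12}$$
The vanishing of (12) at $H=0$ is the cancellation behind the exponent $1/2$.

*Step 2: the fast variables are small.* The equation for $S$ and the bound $\operatorname{tr}L^2\ge K^2/r$ give
$$\mathcal L\chi=r^{-2}\big[(d-4)K+rK^2-r(N-2)\operatorname{tr}L^2\big]\le-N\chi(\chi-1)+C\chi^2.$$
Also $\chi-1=r^{-1}\sum_i(S_{ii}-S_{ii}^{-1})^2$. Hence $\|H\|^2\le r(\chi-1)$ and $\|\nabla_S\chi\|^2\le C\chi^2(\chi-1)$. For large $N$, it follows that
$$\mathcal L(\chi-1)^j\le j\chi(\chi-1)^{j-1}\big[C\chi-N(\chi-1)\big]\le-\tfrac N2(\chi-1)^j+CN^{1-j}.$$
Step 1 and Young's inequality give
$$\mathcal L\frac{\|\alpha\|^2}{\operatorname{tr}W}\le-N\|\alpha\|^2+C\chi^J(1+N\|H\|^2),$$
$$\mathcal L\frac{\|z\|^2}{(\operatorname{tr}W)^2}\le-N\|z\|^2+CN\|\alpha\|^2+C\chi^J(1+N\|H\|^2).$$
The term $CN\|\alpha\|^2$ has no factor $\chi^J$ because $\hat A=\alpha+O(\chi^J\|H\|)$. Taking upper means in turn yields
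$$\mathsf M[\chi^J]\le C,\qquad\mathsf M[\chi^J\|H\|^{2j}]\le CN^{-j}\ \ (j\le3),\qquad\mathsf M[\|\alpha\|^2+\|z\|^2]\le C/N.$$
By Young's inequality, the following are therefore negligible:
$$\chi^J(\|H\|+\|\alpha\|+\|z\|),\qquad N\chi^J\|H\|^2(\|H\|+\|z\|),\qquad N\chi^J\|H\|\|\alpha\|^2.$$
For the last one, use the upper bound $N^{3/4}\|\alpha\|^2+CN^{7/4}\chi^{4J}\|H\|^4$. Below, $\approx$ denotes equality up to negligible terms.

*Step 3: the remaining fast contribution.* Let $dM$ and $d\Omega$ be the symmetric and antisymmetric parts of $dB_0$. Then
$$[dM,[dM,\rho]]=(r\rho-I)dt,\qquad[d\Omega,[d\Omega,\rho]]=(I-r\rho)dt.$$
At $H=0$, the noise in $H$ is $-dM$ plus a multiple of $I$. Step 1 thus gives $\mathcal LQ\approx-2NQ+\langle\nabla\Phi,r\rho-I\rangle$. By (12), $N\mathcal A\Phi\approx-\kappa NQ$. Hence
$$N\mathcal A\Phi-\tfrac\kappa2\mathcal LQ\approx\tfrac\kappa2\langle\nabla\Phi,I-r\rho\rangle.\tag{13}$$

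*Step 4: the slow generator.* By Step 2, we may evaluate $\mathcal B\Phi$ at $S=I$, $A=0$, $x=y=\rho$. We may also drop terms of order $\varepsilon N$. Write $dT=\beta^\top dB_3\gamma$. In an eigenbasis of $\rho$, its entries are independent with variance rates $\rho_i\rho_j$.

The polar factor satisfies $dO=d\Omega-\frac{r-1}4I\,dt$ at this point: its drift is scalar by conjugation invariance and is then fixed by orthogonality. Under $\mathcal B$, equations (9) and (10) give
$$\begin{aligned}
dx&=dT+dT^\top-\{\rho,dM\}+[d\Omega,\rho]+\big(I-r\rho+2\rho+\theta\varepsilon N^2I\big)dt,\\
d\bar y&=dT+dT^\top-\{\rho,dM\}+\big(\tfrac12(I-r\rho)+2\rho+\theta'\varepsilon N^2I\big)dt,\\
d(\alpha^\top\alpha)&=d(\alpha\alpha^\top)=(I+r\rho)dt.
\end{aligned}$$
Form $W$ and add the drift from (13). Put $b=(1+\theta'^2)/2$. Since $\theta'=\theta'^2+\kappa$, the total drift is
$$2\rho+2\kappa(1+\varepsilon N^2)I+b(I-r\rho).$$
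The noise entries with $i\le j$ are uncorrelated. Their variance rates are $8\rho_i^2$ on the diagonal and $4\rho_i\rho_j+b(\rho_i-\rho_j)^2$ off it.

The terms containing $b$ generate conjugation by a Brownian motion on the orthogonal group, so they annihilate $\Phi$. We may therefore replace $b$ by $2$. Finally, $\kappa(1+\varepsilon N^2)\to k$ by (3). The resulting drift and covariance are exactly those of (2), which proves (11). □

## C ANALYSIS OF THE DISCRETE REPLAY

In this appendix, $m,n$ are large and fixed. Constants may depend on them and on $a_\pm$. Assumption 1 is preserved by conditioning on $\mathcal F_t$ and shifting time.

### C.1 Technical lemmas

**Lemma 2 (no exact merging).** *Almost surely, (1) is well defined and differentiable along the trajectory. A nonzero $E_0$ stays nonzero, and two distinct replays stay distinct.*

*Proof.* Consider one step $X\mapsto X^+$ with $a\ne0$. We claim that almost every $F\in T_X$ has rank $2r$, has distinct nonzero singular values, and satisfies
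$$T_X\cap T_{\mathcal H_rF}^\perp=\{0\}.\tag{14}$$
Fix $F$ of rank $2r$. The tangent spaces containing $F$ correspond to column spaces $\mathcal U\subset\operatorname{col}F$ of dimension $r$, with row spaces $\mathcal V=F^\top\mathcal U^\perp$. The map $\mathcal U\mapsto\mathcal V$ is an isomorphism of Grassmannians. Condition (14) holds whenever $\mathcal U$ and $\mathcal V$ project injectively onto the leading left and right singular subspaces of $F$. This excludes only a lower-dimensional set of $\mathcal U$.

The bad triples $(F,\mathcal U,\mathcal V)$, including those with repeated singular values, thus form a lower-dimensional semialgebraic set. The group $O(m)\times O(n)$ preserves this set and acts transitively on the pairs $(\mathcal U,\mathcal V)$. This proves the claim. The bad set is a cone and the direction of $X+aY$ has a density, so the claim applies to $F=X+aY$.

Differentiating $P_{\mathcal H_rF}(F-\mathcal H_rF)=0$ shows that $\ker\mathrm D\mathcal H_r(F)\subset T_{X^+}^\perp$. If $\dot P=0$, then (14) gives $E^+\ne0$. Otherwise, condition on $PZ$. By (7) and (8), $E+a\dot Y$ is a nonconstant affine function of $Z_3$ whose linear part takes values in $T_X$. By (14), it almost surely avoids $T_{X^+}^\perp$.

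If $X'^+=X^+$, then (14) for $X'$ shows that $X'+aY'$ is the unique point of $T_{X'}\cap(X^++T_{X^+}^\perp)$. When $T_X=T_{X'}$, this forces $X=X'$. Otherwise it makes $Y'$ a specified function of $P_XZ$. That event has probability zero, since given $P_XZ$, the matrix $P_{X'}Z$ is Gaussian on an affine space of dimension at least $\min(p,q)\ge2$. □

**Lemma 3 (singular-value envelope).** *Fix $\vartheta>0$ and take $m$ large in terms of $r,\vartheta$. For all $C_0,\eta_0>0$, there is $C_1$ with the following property. Suppose $T\ge1$, $1+\sigma_r(X_0)^2\ge T/C_0$, and $\|X_0\|^2\le C_0T$. Put $\ell_t=1+\log(1+t/T)$. With probability at least $1-\eta_0$, for all $t$,*
$$1+\sigma_r(X_t)^2\ge\frac{T+t}{C_1\ell_t^\vartheta},\qquad\|X_t\|^2\le C_1\ell_t^\vartheta(T+t).$$
*For each single $t$, the same holds with $\ell_t$ replaced by $1$.*

*Proof.* Fix an integer $j\ge2/\vartheta$ and let $h(F)=\sum_{i\le r}(c_0+\sigma_i(F)^2)^{-j}$. For $i\le r$, we have $\sigma_i(X^+)\ge\sigma_i(XV+aYV)$. Hence $h(X^+)\le h(XV+aYV)$. The $m\times r$ matrix $YV$ is centered with identity covariance and has Gaussian tails.

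On $\mathbb R^{m\times r}$, $h(F)=\operatorname{tr}(c_0I+F^\top F)^{-j}$. Its $i$th derivative is at most $C_{i,j,r}(c_0+\sigma_r^2)^{-j-i/2}$. Rotate $F$ so that only its first $r$ rows are nonzero. The other rows contribute $-2j(m-r)\operatorname{tr}(c_0I+F^\top F)^{-j-1}$ to the Laplacian, which dominates for large $m$.

Expand to second order on the event $\|aY\|\le\frac12(c_0+\sigma_r^2)^{1/2}$. Its complement has probability smaller than any inverse power of $c_0+\sigma_r^2$. For large $c_0$, we obtain
$$\mathbb E[h(X_{t+1})\mid\mathcal F_t]\le h(X_t)-c\,h(X_t)^{1+1/j}.$$
So $h(X_t)$ is a supermartingale, and Jensen's inequality gives $\mathbb Eh(X_t)\le C(T+t)^{-j}$.

Since $\|X^+\|\le\|X+aY\|$, we also have
$$\mathbb E[\|X_{t+1}\|^{2j}\mid\mathcal F_t]\le\|X_t\|^{2j}+C(1+\|X_t\|^{2j-2}).$$
Induction on $j$ gives $\mathbb E\|X_\tau\|^{2j}\le C(T+t)^j$ for stopping times $\tau\le t$. Markov's inequality proves the single-time claim. For the uniform claim, apply the maximal inequalities on $2^iT\le T+t<2^{i+1}T$, with thresholds inflated by a large multiple of $(i+1)^2$, and sum over $i$. □

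The next lemma treats derivatives and finite differences together. For a derivative $E$, set $\Delta=0$. For two distinct replays, set $E=P_X(X'-X)$. In that case,
$$\|X'-X-E\|\le C\|X'-X\|^2/\sigma_r(X).\tag{15}$$

**Lemma 4 (one-step expansion).** *Let $\Psi$ be a linear combination of $\log\sigma$, $\log\|E\|$, and a tame function. Put $\zeta=1+\|Z\|+\|Z\|/\|P_XZ\|$ and $\mathcal G=\{\zeta\le\sqrt\sigma\}$. If $\chi^J(\Delta+1/\sigma)$ is sufficiently small, then $\mathbb P(\mathcal G^c)\le C\sigma^{-10}$, we have $\Delta^+\le2\Delta$ on $\mathcal G$, and*
$$\mathbb E[(\Psi^+-\Psi)1_{\mathcal G}]\le\frac{a^2}{\sigma^2}\big(\mathcal L\Psi+C\chi^J(\Delta+1/\sigma)\big),\qquad\mathbb E[(\Psi^+-\Psi)^21_{\mathcal G}]\le\frac{C\chi^J}{\sigma^2}.$$

*Proof.* The law of $\zeta$ does not depend on $X$ and has all moments of order below $d$. This gives the probability bound and controls the fixed powers of $\zeta$ below.

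For tangent $F$ with $\|F\|\le\sigma_r(X)/4$, the truncated SVD is analytic and
$$\mathcal H_r(X+F)=X+F+\Pi_UFX^\dagger F\Pi_V+O(\chi^J\|F\|^3/\sigma^2).$$
The derivatives of the remainder in $X$ and $F$ are $O(\chi^J\|F\|^3/\sigma^3)$ and $O(\chi^J\|F\|^2/\sigma^2)$. For $F=aY$, the quadratic term has mean zero at every $X$, since it is odd in the block $Z_1$. Differentiating the projector and the normalization, and using (15), gives
$$\|Y'-Y\|+\|\dot Y\|\le C\chi^J\zeta\|E\|/\sigma,\qquad\|Y'-Y-\dot Y\|\le C\chi^J\zeta^2\Delta\|E\|/\sigma.$$
On $\mathcal G$, the relative increments of $X$ and $X'-X$ are therefore $O(\chi^J\zeta/\sigma)$, which is small. This gives the bounds on $\Delta^+$ and on the second moment.

Now expand the extension of $\Psi$ to second order at $(X,X'-X)$. Terms linear in $a$ have mean zero on $\mathcal G$, by the symmetry $Z\mapsto-Z$. In the terms of order $a^2$, removing $1_{\mathcal G}$ costs $O(a^2\chi^J\sigma^{-3})$. The quadratic retraction terms then have mean zero. The Hessian term equals $a^2\sigma^{-2}(\mathcal L\Psi+O(\chi^J\Delta))$ by the estimates above. The remaining terms have expectation $O(|a|^3\chi^J\sigma^{-3})$. For derivatives, use $E$ and $\dot Y$ in place of the differences. □

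**Lemma 5 (accessibility).** *Let $\mathcal K\subset\mathcal M_r^2$ be compact and let $\delta_0>0$. There is $c>0$ such that, for all large $T$ and all $(X_0,X_0')\in\sqrt T\,\mathcal K$, some deterministic $t$ satisfies*
$$\mathbb P\big(\sigma(X_t)^2\ge T,\ \chi(X_t)\le2,\ \Delta_t\le\delta_0\big)\ge c.$$

*Proof.* We first steer any pair with a common control $F(s)$ in the equation $\dot X=P_XF$.

*A constant control.* Let $F=ef^\top$, where $e,f$ have $r$ orthonormal columns. Write $X$ in blocks $X_{ij}$ relative to $e,f$. Then
$$\tfrac d{ds}XX^\top=FX^\top+XF^\top,\qquad\dot X_{11}=I-(e^\top\Pi_Ue)(f^\top\Pi_Vf).$$
The first identity and its analogue for $X^\top X$ show that $\Pi_eXX^\top\Pi_e$ and $\Pi_fX^\top X\Pi_f$ are constant. So $X_{12},X_{21},X_{22}$ stay bounded. If $\Pi_eX(0)$ has rank $r$, then $\sigma_r(X)$ stays bounded below, and the solution is global. The second identity shows that the symmetric part $\operatorname{sym}X_{11}$ is nondecreasing.

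Call $(e,f)$ *aligned* with $X$ if $\operatorname{sym}(e^\top Xf)\succ0$. Then $e^\top XX^\top e$, whose derivative is $2\operatorname{sym}X_{11}$, grows at least linearly. The solution is again global, and $\sigma_r(X)\to\infty$. Thus $\Pi_eU\to0$ and $\Pi_fV\to0$. It follows that $\dot X_{11}\to I$ and $X(s)/s\to F$.

*Aligning two matrices.* Slightly perturb the singular vectors of $X$ to get $(e,f)$ aligned with $X$ and such that $\Pi_eX'$ has rank $r$. Run this control. Along a sequence $s_i\to\infty$, the three bounded blocks of $X'$ converge, and the limit of $(X_{21}',X_{22}')$ has rank $r$.

Choose $G_2$ so that the limit of $X_{21}'+X_{22}'G_2$ has rank $r$. Then choose $G_1$ so that
$$X_{12}'G_2+G_1^\top(X_{21}'+X_{22}'G_2)\to(1+\|X'(0)\|)I.$$
Put $e_0=e+e_\perp G_1$ and $f_0=f+f_\perp G_2$. For large $i$, both $e_0^\top X'f_0$ and $e_0^\top Xf_0$ have positive definite symmetric part. The first claim uses the monotonicity of $\operatorname{sym}X_{11}'$, and the second uses $X_{11}/s_i\to I$.

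Shrink $e_0$ and add a matrix whose columns are orthogonal to those of $e_0,X,X'$, chosen so that the sum has orthonormal columns. Do the same for $f_0$ on the row side. This is possible when $m,n\ge4r$, and the resulting pair is aligned with both matrices. Running it long enough gives $\sigma>1$, $\chi<2$, and $\Delta<\delta_0$. Rescale time so that the whole piecewise constant control is defined on $[0,1]$.

*Following the control.* Let $t_*=\lfloor bT\rfloor$ for a small $b>0$. By isotropy, $\mathbb EY(X,Z+\mu)=c_dP_X\mu+O(\|\mu\|^2)$, where $c_d>0$ does not depend on $X$. For $t<t_*$, tilt the conditional law of $Z_t$ to have mean
$$\mu_t=\frac{a_t\sqrt T\,F(t/t_*)}{c_d\,t_*\,\mathbb E[a_t^2\mid\mathcal F_t]}.$$
Stop if either rescaled replay leaves a compact neighborhood of its controlled path. Up to that time, $X_t/\sqrt T$ and $X_t'/\sqrt T$ follow the Euler scheme of the control equation with three errors:

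- a martingale of total variance $O(b)$;
- retraction errors of total expected size $O(b)$;
- a drift error that vanishes as $T\to\infty$.

Take $b$ small and $T$ large. By Doob's and Gronwall's inequalities, the target event has tilted probability at least $1/2$, uniformly over a neighborhood of the rescaled starting pair. The likelihood ratio has second moment at most $e^{C/b}$. By Cauchy–Schwarz, the original probability is at least $e^{-C/b}/4$. A finite cover of $\mathcal K$ completes the proof. □

### C.2 Proofs of the theorems

Itô's formula gives $\mathcal L\log\sigma=\omega$, where $2\omega=(d-2)/r=m+n-r-2/r$. With $\varphi_\pm$ from Proposition 2, set
$$\Psi_\pm=\pm\log(\|E\|/\sigma)+\varphi_\pm-\omega^{-1}(\pm\Lambda+2\delta)\log\sigma.$$
Then $\mathcal L\Psi_\pm\le-\delta$. By Lemma 4, there is $c_*>0$ such that the increments $(\Psi_\pm^+-\Psi_\pm)1_{\mathcal G}$ have nonpositive conditional mean whenever
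$$\chi^J(\Delta+1/\sigma)\le c_*.\tag{16}$$
Fix $J$, take $\vartheta=1/(4J+2)$ in Lemma 3, and write $\sigma_{(t)}=\sigma(X_t)$ and $\chi_t=\chi(X_t)$. On the event of that lemma, once $T+t$ is large,
$$\chi_t^J\le C\ell_t^{1/2},\qquad\chi_t^J/\sigma_{(t)}^2\le C\ell_t^{1/2}/(T+t).\tag{17}$$

**Proof of Theorem 1.** Apply Lemma 3 with $T=1$ and let $\eta_0\to0$. Almost surely, (17) holds with a finite random constant, and $\sigma_{(t)}=t^{1/2+o(1)}$. Hence (16) holds eventually. By the conditional Borel–Cantelli lemma, $\mathcal G$ fails only finitely often. Lemma 2 gives $E_t\ne0$.

Sum the centered truncated increments of $\Psi_\pm$ over the steps where (16) holds and $\chi_t^J/\sigma_{(t)}^2\le(\log t)^{2/3}/t$. These include all late steps. The resulting martingale is $o(\log t)$ almost surely, because $\sum_t(\log t)^{2/3}/(t\log^2t)<\infty$. Therefore $\Psi_\pm(X_t,E_t)\le o(\log t)$. Since $\varphi_\pm=o(\log t)$ by (17), we obtain
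$$\limsup_{t\to\infty}\left|2\omega\,\frac{\log(\|E_t\|/\sigma_{(t)})}{\log t}-\Lambda\right|\le2\delta.\tag{18}$$
The theorem follows because $2\omega/(m+n)\to1$ and $\delta$ is arbitrary. □

**Proof of Theorem 2.** Take $2\delta<|\Lambda|$. Let $\mathcal S$ be the event that $\Delta_t\le1/\log t$ for all large $t$. On $\mathcal S$, condition (16) holds eventually for the finite difference. The preceding proof then gives (18) almost surely on $\mathcal S$. By (15), we may replace $\|E_t\|/\sigma_{(t)}$ there by $\Delta_t$.

If $\Lambda>0$, this contradicts the definition of $\mathcal S$, which proves (ii). If $\Lambda<0$, it remains to show that $\mathbb P(\mathcal S)=1$.

*Local stability.* Suppose that $\sigma(X_0)^2=T$ is large, $\chi_0\le2$, and $\Delta_0\le\delta_0$. Apply Lemma 3 with $\eta_0=1/8$. Stop when the envelope fails, when $\mathcal G$ fails, or when $\Delta_t>c_1/\ell_t^2$. For small $c_1$ and large $T$, condition (16) holds before stopping. For large $T$, the probability of stopping through a failure of $\mathcal G$ is at most $1/8$.

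The sum $\sum_t\ell_t^{1/2-7/4}/(T+t)$ is bounded uniformly in $T$. By Kolmogorov's inequality and summation by parts, the stopped martingale part of $\Psi_+$ is at most $C\ell_t^{7/8}$ for all $t$, with probability at least $7/8$. The envelope also gives $\log(\sigma_{(t)}/\sigma_{(0)})\ge\frac12\ell_t-C-\log\ell_t$.

Since $\Lambda+2\delta<0$, with probability at least $5/8$ the first two stopping conditions do not occur and
$$\log\Delta_t\le\log\delta_0-c\,\ell_t+C\ell_t^{7/8}$$
up to and including the stopping time. For small $\delta_0$, independent of $T$, this rules out the third condition. So $\mathbb P(\mathcal S)\ge1/2$ from such starting points.

*Global synchronization.* Start from any pair and fix $\eta_0>0$. The single-time part of Lemma 3 gives a compact $\mathcal K$ such that $(X_T,X_T')\in\sqrt T\,\mathcal K$ with probability at least $1-\eta_0$, for every large $T$. On that event, Lemma 5 and local stability give $\mathbb P(\mathcal S\mid\mathcal F_T)\ge c/2$, with $c$ independent of $T$.

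By Lévy's zero–one law, $\mathbb P(\mathcal S\mid\mathcal F_T)\to1_{\mathcal S}$ almost surely. Hence $\mathbb P(\mathcal S^c)\le\eta_0$. Letting $\eta_0\to0$ proves (i). □
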